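# Additive Asymmetry Measures beyond Skew Information and the Variable-Length Coherence Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing a metric adjusted skew information gives a lower bound on the coherence cost of any sequence of states. We ask how much is gained by using other convex, additive measures that do not increase on average under covariant instruments. For $U(1)$ symmetry and finite-dimensional systems, we answer this exactly for all sequences of pure states. The difference between the Belavkin–Staszewski and Umegaki relative entropies to a Gibbs state is such a measure. On pure states, every such measure is a mixture of these differences and their normalized limits. The best resulting bound for pure states is the smoothed rate of four times the optimal sub-Gaussian variance proxy of the energy. It can be infinite when all skew information rates are finite. For arbitrary sequences, including mixed ones, the smoothed convex roof of the proxy determines, within universal constant factors, the expected rate of coherence bits needed when they are drawn on demand.

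## 1 Introduction

Under a conservation law, superpositions of different values of the conserved quantity cannot be created for free. The Wigner–Yanase skew information [1] and its metric adjusted extensions [2] quantify such superpositions. They are monotones in the resource theory of asymmetry [3,4], but their rates are unstable under vanishing errors. Yamaguchi and Tajima [5] removed this instability by smoothing. They proved that the resulting rates $I^f_\pm$ satisfy

$$C_{\rm cost}\ \ge\ 4I^f_+\ \ge\ 4I^f_-\ \ge\ C_{\rm dist} \tag{1}$$

for every sequence of states, where $C_{\rm cost}$ is the coherence cost and $C_{\rm dist}$ is the distillable coherence.

For i.i.d. states, quantities of Fisher type are now known to suffice. They determine the coherence cost [6] and, together with the symmetry subgroups, the conversion rates for compact Lie groups between pure states [7] and between mixed states [8]. Beyond i.i.d. states, an information-spectrum formula expresses $C_{\rm cost}$ through an optimization over nearby states, their purifications and deconvolutions of Poisson distributions [9]. These results leave open whether another additive measure can improve Eq. (1), and what task limits the bounds obtained in this way.

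We study these questions for $U(1)$ symmetry and finite-dimensional systems. Call a measure *admissible* if it shares three properties of the skew informations: convexity, additivity, and monotonicity on average under covariant instruments. Our results are as follows.

1. There is an explicit family of admissible measures indexed by an inverse temperature. On pure states, its mixtures exhaust the admissible measures. All skew informations correspond to the single point of infinite temperature.
2. The smoothed rates of this family obey the analogue of Eq. (1). For every sequence of pure states, they give the best lower bound on the cost that admissible measures can give. In this bound, the optimal sub-Gaussian variance proxy replaces the variance.
3. Every admissible bound also applies to the *variable-length* coherence cost, which counts the expected number of coherence bits drawn by a sequential protocol. We determine this cost within universal constant factors for all sequences. We also determine its zero-error rate exactly for i.i.d. pure states.

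The improvement can be large. We give two-level mixed states, indexed by $h\to\infty$, for which $C_{\rm cost}$ and the new bound are both of order $1/h$, while $4I_+^f\le 4e^{-2h}$ for every $f$. The limitation is also substantial: a cat state has infinite $C_{\rm cost}$, but no admissible measure certifies more than $1$.

Several tools come from earlier work. Probabilistic conversion of pure states was characterized by Gour and Spekkens [3], and energy-preserving filters were developed in [10]. Convex roofs of pure-state monotones are standard [11]. Large deviations were used to compare many copies of entangled states in [12]. Our passage from a many-copy comparison to an integral representation follows Mu, Pomatto, Strack and Tamuz [13], who classified additive monotones for the Blackwell order and for stochastic dominance.

Section 2 fixes the setting. Section 3 introduces and classifies the measures, and Section 4 relates their rates to conversion problems. Section 5 contains examples. The longer proofs are in the appendices.

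## 2 Resource theory of asymmetry

### 2.1 Definition

Throughout, every system is finite-dimensional and its Hamiltonian has integer eigenvalues. Dimensions and Hamiltonians may grow arbitrarily along a sequence. Logarithms are natural, and we omit Hamiltonians from the notation when they are clear.

A completely positive map is *covariant* if it intertwines the time translations of its input and output. A *covariant instrument* is a finite family of such maps whose outcome probabilities sum to one. The output system may depend on the outcome.

The coherence bit $\phi_{\rm coh}$ is $(|0\rangle+|1\rangle)/\sqrt2$ with Hamiltonian $|1\rangle\langle1|$. For a sequence $\widehat\rho=\{\rho_m\}_m$, the cost $C_{\rm cost}(\widehat\rho)$ is the infimum of $r$ such that covariant channels convert $\phi_{\rm coh}^{\otimes\lceil rm\rceil}$ into $\rho_m$ with vanishing trace distance $D$. The supremum of the rates for the reverse conversion is $C_{\rm dist}(\widehat\rho)$.

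For a pure state $\psi$, let $p_\psi$ be its energy distribution. Its centered cumulant generating function is

$$\Lambda_\psi(\beta):=\log\langle\psi|e^{\beta H}|\psi\rangle-\beta\langle\psi|H|\psi\rangle .$$

We define $\Lambda_\mu$ in the same way for a probability law $\mu$ with finite mean. The following facts go back to [3].

**Lemma 1.**

(a) *Every covariant instrument can be refined so that each outcome $j$ has a single Kraus operator, which shifts the energy by an integer $k_j$. If the refined instrument maps $\psi$ to $\psi_j$ with probability $w_j$, then*

$$p_\psi(E)=\sum_j w_j\,p_{\psi_j}(E+k_j).$$

(b) *Suppose $w:\mathbb Z\to[0,\infty)$ satisfies $p_\psi*w\le p_\chi$. Then a covariant instrument converts $\chi$ exactly into $\psi$ with heralded success probability $\sum_k w(k)$.*

*Proof.* (a) The Choi operator of a covariant map commutes with the difference of the output and input energies. A joint eigenbasis gives Kraus operators $V_j$ with definite shifts. If $\Pi_E$ is an input energy projector, then $w_jp_{\psi_j}(E+k_j)=\|V_j\Pi_E\psi\|^2$. Now sum over $j$.

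(b) Let $\psi_E$ and $\chi_E$ be the normalized energy components. Put

$$V_k=\sum_E\sqrt{\frac{w(k)p_\psi(E)}{p_\chi(E+k)}}\,|\psi_E\rangle\langle\chi_{E+k}|,$$

omitting terms with zero numerator. Then $V_k|\chi\rangle=\sqrt{w(k)}|\psi\rangle$. The operator $\sum_kV_k^\dagger V_k$ is at most the identity and commutes with the Hamiltonian, so one failure outcome completes the instrument. ∎

### 2.2 Smooth metric adjusted skew information rates

For a function $M$ of states, define

$$M_\epsilon(\rho):=\inf_{\sigma:\,D(\rho,\sigma)\le\epsilon}M(\sigma).$$

For a sequence of functions $\widehat M=\{M_m\}_m$, define

$$M_+(\widehat\rho):=\lim_{\epsilon\to0^+}\limsup_{m\to\infty}\frac{(M_m)_\epsilon(\rho_m)}{m}.$$

The rate $M_-$ is defined with $\liminf$. A single function is regarded as a constant sequence.

The rates in Eq. (1) arise from

$$I^f(\rho,H)=\frac{f(0)}2\sum_{i,j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_jf(\lambda_i/\lambda_j)}|\langle i|H|j\rangle|^2 .$$

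Here $\rho=\sum_i\lambda_i|i\rangle\langle i|$, and $f$ is operator monotone with $f(1)=1$, $f(x)=xf(1/x)$ and $f(0)>0$. On pure states, $I^f$ is the variance. For $f(x)=(1+x)/2$, the function $4I^f$ is the quantum Fisher information $\mathcal F$.

We use one estimate from [5, Appendix C]. If $\psi$ is pure, $D(\sigma,\psi)\le\delta<1/2$, and $\Phi$ is the leading eigenvector of $\sigma$, then

$$I^f(\sigma,H)\ge\frac{f(0)(1-2\delta)^2}{f(\delta/(1-\delta))}\operatorname{Var}(\Phi,H). \tag{2}$$

The prefactor tends to $1$ as $\delta\to0$. Since the leading eigenvalue is at least $1-\delta$, we also have $D(\sigma,\Phi)\le\delta$ and $D(\Phi,\psi)\le2\delta$.

### 2.3 Admissible measures and variable-length protocols

A function $M(\rho,H)\in[0,\infty)$ is *admissible* if it has the following properties.

- **(A1)** If a covariant instrument maps $\rho$ to $\rho_j$ with probability $w_j$, then $M(\rho)\ge\sum_jw_jM(\rho_j)$.
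- **(A2)** $M$ is convex in the state.
- **(A3)** $M(\rho\otimes\sigma)=M(\rho)+M(\sigma)$ for noninteracting systems, and $M(\phi_{\rm coh})=1$.

Every $4I^f$ is admissible [2,4]. For (A1), apply monotonicity to the channel that records the outcome, and use $I^f(\bigoplus_jw_j\rho_j)=\sum_jw_jI^f(\rho_j)$.

A *variable-length protocol* starts by applying a covariant instrument to the trivial system. In each round, depending on the outcomes so far, it does one of two things. It either stops and outputs its system, or draws one coherence bit and applies a covariant instrument to everything it holds. The number $T$ of bits drawn must be finite almost surely. The output state is averaged over all outcomes, so there is no postselection.

Define

$$L(\rho,H):=\inf\{\mathbb E\,T:\text{ the output is }\rho\},\qquad C_{\rm vl}(\widehat\rho):=L_+(\widehat\rho).$$

We call $C_{\rm vl}$ the *variable-length coherence cost*.

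## 3 Additive measures beyond skew information

The Umegaki and Belavkin–Staszewski [14] relative entropies are

$$S(\rho\|\gamma)=\operatorname{Tr}\rho(\log\rho-\log\gamma),\qquad S_{\rm BS}(\rho\|\gamma)=\operatorname{Tr}\rho\log(\sqrt\rho\,\gamma^{-1}\sqrt\rho).$$

For the Gibbs state $\gamma_\beta\propto e^{-\beta H}$, with $\beta$ of either sign, define the *Gibbs gap*

$$\begin{aligned}\Delta^\beta(\rho,H)&:=S_{\rm BS}(\rho\|\gamma_\beta)-S(\rho\|\gamma_\beta)\\&\phantom{:}=\operatorname{Tr}\rho\left[\log\!\big(\sqrt\rho\,e^{\beta H}\sqrt\rho\big)-\log\rho-\beta H\right].\end{aligned} \tag{3}$$

The logarithms in Eq. (3) are taken on the support of $\rho$. For a pure state, $\Delta^\beta(\psi)=\Lambda_\psi(\beta)$. We normalize by the value on a coherence bit:

$$\mathcal K^\beta:=\frac{\Delta^\beta}{\log\cosh(\beta/2)}\quad(\beta\ne0),\qquad \mathcal K^0:=\mathcal F,\qquad \mathcal K^{\pm\infty}:=\lim_{\beta\to\pm\infty}\mathcal K^\beta .$$

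**Theorem 2.** *For every $\beta\in[-\infty,\infty]$, the function $\mathcal K^\beta$ is well defined and admissible.*

The proof is in Appendix A. Nonnegativity of $\Delta^\beta$ is an inequality of Hiai and Petz [15]. The main content of the theorem is monotonicity. Covariant operations need not preserve $\gamma_\beta$, so each relative entropy can increase, but their difference cannot.

For pure $\psi$, the function $\beta\mapsto\mathcal K^\beta(\psi)$ is continuous on $[-\infty,\infty]$. Write

$$\mathcal K^*(\psi):=\max_{\beta\in[-\infty,\infty]}\mathcal K^\beta(\psi).$$

These functions decide exact heralded conversion of many copies. A pure state has period $2\pi$ if the differences of its occupied energies have greatest common divisor $1$.

**Theorem 3.** *Let $\chi$ and $\psi$ be pure, and let $\chi$ have period $2\pi$. Put*

$$r_0:=\sup_{\beta\ne0}\frac{\Lambda_\psi(\beta)}{\Lambda_\chi(\beta)}.$$

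*If $r>r_0$, covariant instruments convert $\chi^{\otimes\lceil rk\rceil}$ exactly into $\psi^{\otimes k}$ with heralded success probability tending to $1$. If $r<r_0$, this is impossible.*

The proof is in Appendix B. For comparison, the threshold for conversion with vanishing error is the ratio of the variances [3,6], which is the limit of the quotient as $\beta\to0$.

Theorem 3 implies that no admissible measure has been missed on pure states.

**Theorem 4.** *A function on pure states is the restriction of an admissible measure if and only if it has the form*

$$M(\psi)=\int_{[-\infty,\infty]}\mathcal K^\beta(\psi)\,\pi(d\beta)$$

*for a probability measure $\pi$ independent of the state and the system. In particular, $M(\psi)\le\mathcal K^*(\psi)$.*

*Proof.* For any state $\rho$, convexity bounds $\mathcal K^\beta(\rho)$ uniformly in $\beta$. Every mixture of the $\mathcal K^\beta$ is therefore admissible by Theorem 2.

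Conversely, let $M$ be admissible. We first show that

$$\Lambda_{\psi'}\ge\Lambda_\psi\text{ on }\mathbb R\quad\Longrightarrow\quad M(\psi')\ge M(\psi). \tag{4}$$

The state $\chi=\psi'^{\otimes N}\otimes\phi_{\rm coh}$ has period $2\pi$, and $\Lambda_\chi\ge\Lambda_{\psi^{\otimes N}}$. For $r>1$, Theorem 3 together with (A1) and (A3) gives

$$\lceil rk\rceil\,[NM(\psi')+1]\ge(1-o(1))\,kNM(\psi).$$

Taking $k\to\infty$, $r\to1$ and $N\to\infty$ proves Eq. (4).

Let $\kappa_\psi\in C[-\infty,\infty]$ be the function $\beta\mapsto\mathcal K^\beta(\psi)$. By additivity, the functions $(\kappa_{\psi'}-\kappa_\psi)/N$ form a vector space over $\mathbb Q$. This space contains $\kappa_{\phi_{\rm coh}}=1$. By (A3) and Eq. (4),

$$\ell\Big(\frac{\kappa_{\psi'}-\kappa_\psi}{N}\Big):=\frac{M(\psi')-M(\psi)}N$$

is well defined, $\mathbb Q$-linear and positive, with $\ell(1)=1$. Hence $|\ell(g)|\le\|g\|_\infty$.

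Extend $\ell$ by continuity to the closure, which is a real subspace. Then extend it by the Hahn–Banach theorem to $C[-\infty,\infty]$. The extension has norm $1$ and maps $1$ to $1$. By the Riesz representation theorem, it is integration against a probability measure. ∎

## 4 Smooth rates and the asymptotic conversion theory

### 4.1 Bounds on the coherence cost and the distillable coherence

The energy of $m$ coherence bits fluctuates on the scale $\sqrt m$. Accordingly, for $b\in\mathbb R$, let $\mathcal K^{[b]}_\pm$ be the smooth rates of the sequence of measures $\{\mathcal K^{b/\sqrt m}\}_m$. In particular, $\mathcal K^{[0]}_\pm=\mathcal F_\pm$.

A sequence of pure states has *limit law* $\mu$ if, for some real numbers $a_m$, the law of $(E-a_m)/\sqrt m$ under $p_{\psi_m}$ converges weakly to $\mu$.

**Proposition 5.** *Suppose $\widehat\psi$ has limit law $\mu$. Then $I^f_\pm(\widehat\psi)=\operatorname{Var}(\mu)\in[0,\infty]$. If $\mu$ has finite mean, then also*

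$$\mathcal K^{[b]}_\pm(\widehat\psi)=\frac{8\Lambda_\mu(b)}{b^2}\qquad(b\neq0).$$

*The same holds when all limits in $m$ are taken along a subsequence.*

The proof is in Appendix C. With it, we extend Eq. (1).

**Theorem 6.** *For every sequence of states and every sequence $\widehat M$ of admissible measures,*

$$C_{\rm cost}\ge C_{\rm vl}\ge M_+ .$$

*Moreover, for every $b\in\mathbb R$,*

$$C_{\rm vl}\ge\mathcal K_+^{[b]}\ge\mathcal K_-^{[b]}\ge C_{\rm dist}.$$

*Proof.* A protocol of fixed length is a variable-length protocol, so $C_{\rm cost}\ge C_{\rm vl}$.

An admissible measure vanishes on the trivial system. It increases by $1$ when a bit is drawn, and it does not increase on average under an instrument. Its expectation after $\min(n,T)$ draws is therefore at most $\mathbb ET$. Letting $n\to\infty$, the terminal states satisfy $\sum_jw_jM(\rho_j)\le\mathbb ET$. In finite dimension, convexity implies Jensen's inequality for countable mixtures. Thus

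$$M(\rho)\le L(\rho). \tag{5}$$

Smoothing gives $M_+\le C_{\rm vl}$.

For distillation we follow [5]. Suppose covariant channels convert $\rho_m$ into $\phi_{\rm coh}^{\otimes\lceil rm\rceil}$ with vanishing error. For large $m$, they map the $\epsilon$-ball of the input into the $2\epsilon$-ball of the target. Hence $\mathcal K^{[b]}_-(\widehat\rho)$ is at least the corresponding rate of the target. The target has a Gaussian limit law of variance $r/4$, so its rate is $r$ by Proposition 5. ∎

### 4.2 The best admissible bound for pure states

For a pure state, put

$$\mathcal G(\psi):=\sup_{\beta\ne0}\frac{8\Lambda_\psi(\beta)}{\beta^2}.$$

This is four times the optimal sub-Gaussian variance proxy of the energy. Define $\mathcal G(\mu)$ in the same way for a law $\mu$. For mixed states, take the convex roof

$$\mathcal G(\rho):=\inf\Big\{\sum_jw_j\mathcal G(\psi_j):\ \rho=\sum_jw_j\psi_j\Big\}.$$

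**Theorem 7.** *For every sequence of pure states,*

$$\sup_{\widehat M}M_+(\widehat\psi)=\sup_{b\in\mathbb R}\mathcal K_+^{[b]}(\widehat\psi)=\mathcal G_+(\widehat\psi),$$

*where the first supremum is over all sequences of admissible measures. If $\widehat\psi$ has a limit law $\mu$ with finite mean, the common value is $\mathcal G(\mu)$.*

The proof is in Appendix C. The theorem allows the measure to depend on $m$ and to be tailored to the target sequence.

It also tells us exactly when the lower bound in Eq. (1) is already optimal among admissible bounds. For a pure sequence whose limit law has finite variance, this happens if and only if

$$\Lambda_\mu(b)\le\tfrac12\operatorname{Var}(\mu)\,b^2\quad\text{for all }b,$$

that is, if and only if $\mu$ is strictly sub-Gaussian.

### 4.3 The variable-length coherence cost

Take $\chi=\phi_{\rm coh}$ in Theorem 3 and repeat the conversion until it succeeds. Together with Eq. (5) and additivity, this gives the exact zero-error rate of every pure state:

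$$\lim_{k\to\infty}\frac1kL(\psi^{\otimes k})=\mathcal K^*(\psi). \tag{6}$$

Without any assumption of independence or purity, the sub-Gaussian proxy still determines the cost up to constants.

**Theorem 8.** *For every sequence of states,*

$$\frac1{24}\,\mathcal G_+(\widehat\rho)\ \le\ C_{\rm vl}(\widehat\rho)\ \le\ \frac{3\sqrt3}2\,\mathcal G_+(\widehat\rho).$$

*For sequences of pure states, $1/24$ can be replaced by $1$.*

The last assertion follows from Theorems 6 and 7. The rest is proved in Appendix D. In particular, even for mixed states, no admissible bound exceeds $2.6\,\mathcal G_+$.

## 5 Applications

Consider a two-level system with $H_m=N|1\rangle\langle1|$, where $N=\lceil\sqrt m\rceil$. For $h\ge0$ and $0\le v\le1$, let its state be

$$\rho_{h,v}=\frac1{2\cosh h}\begin{pmatrix}e^h&v\\v&e^{-h}\end{pmatrix}.$$

This describes a cat state with bias $h$ and visibility $v$. The upper level has population $q=e^{-h}/(2\cosh h)\le e^{-2h}$. The quantum Fisher information is $N^2v^2/\cosh^2h$. Since $4I^f\le\mathcal F$,

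$$4I^f_+\le\frac{v^2}{\cosh^2h}\le4e^{-2h}. \tag{7}$$

### 5.1 An exponential improvement for the coherence cost

Fix $0<v<1$. We show that, as $h\to\infty$,

$$\frac{v^2-o(1)}h\ \le\ \mathcal K_+^{[4h]}\ \le\ C_{\rm cost}\ \le\ \frac{1+o(1)}h. \tag{8}$$

Thus the new bound is asymptotically within a factor $v^2$ of the cost, whereas the bounds in Eq. (7) are exponentially small.

*Lower bound.* Near a full-rank qubit state, Eq. (3) is jointly continuous in the state and in $\beta N$. Smoothing therefore has no effect, and

$$\mathcal K_+^{[4h]}=\frac{\Delta^{4h}(\rho,|1\rangle\langle1|)}{2h^2},\qquad\rho=\rho_{h,v}.$$

For $W=\sqrt\rho\,\operatorname{diag}(1,e^{4h})\sqrt\rho$, direct calculation gives

$$\operatorname{Tr}W=e^{2h},\qquad\det W\sim(1-v^2)e^{2h},\qquad\operatorname{Tr}\rho W\sim v^2e^{2h}.$$

The eigenvalues of $W$ are thus $(1+o(1))e^{2h}$ and $1-v^2+o(1)$. The weight of $\rho$ on the leading eigenvector tends to $v^2$. Hence $\operatorname{Tr}\rho\log W\sim2hv^2$. The other two terms of Eq. (3) tend to zero.

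*Upper bound.* Fix $\delta>0$ and $0<\xi<1-v$. Use $n=\lceil rm\rceil$ coherence bits with $r=(1+\delta)/h$, and let $\mathrm{Bin}_n$ be their energy distribution. Set

$$w(E)=\begin{cases}(1-\xi)\mathrm{Bin}_n(E)&\text{if }q\,\mathrm{Bin}_n(E)\le\xi\,\mathrm{Bin}_n(E+N),\\0&\text{otherwise.}\end{cases}$$

Then $(1-q)w(E)+qw(E-N)\le\mathrm{Bin}_n(E)$. By Lemma 1(b), we obtain the pure state $\rho_{h,1}$ with probability $\sum_Ew(E)$.

Write $E=n/2+z\sqrt n/2$ and $d=2/\sqrt r$. By the de Moivre–Laplace theorem, uniformly for bounded $z$,

$$\log\frac{\mathrm{Bin}_n(E)}{\mathrm{Bin}_n(E+N)}= dz+\frac{d^2}2+o(1)\qquad(m\to\infty).$$

The lower limit of the success probability is therefore at least $1-\xi$ times the standard normal probability of

$$z<\frac{2h+\log\xi-d^2/2}{d}.$$

Since $d^2/2=2h/(1+\delta)$, this threshold tends to infinity with $h$. For large $h$ and then large $m$, the success probability exceeds $v$. Reduce it to exactly $v$, and on failure prepare the free state $\rho_{h,0}$. The output is $\rho_{h,v}$, which proves Eq. (8).

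### 5.2 Exact variable-length cost of a cat state

For $v=1$, we claim that

$$4I^f_\pm=\frac1{\cosh^2h},\qquad C_{\rm vl}=\mathcal G_+=\frac{\tanh h}h,\qquad C_{\rm dist}=0, \tag{9}$$

where $\tanh h/h$ is read as $1$ at $h=0$. The middle value is four times the Kearns–Saul variance proxy of a Bernoulli variable [16].

The limit law $\mu$ is Bernoulli with parameter $q$, and $\Lambda_\mu(4h)=2h\tanh h$. Proposition 5 gives the first value and $\mathcal K_+^{[4h]}=\tanh h/h$. It also gives $\mathcal K_-^{[b]}\le8/|b|$, so $C_{\rm dist}=0$. It remains to construct a protocol.

Put $\eta=h/N$. By Lemma 1(b), a coherence bit can be filtered into a pure qubit with populations proportional to $(e^\eta,e^{-\eta})$. This takes $1+\tanh\eta$ coherence bits on average.

Append such qubits one at a time. After the $n$th, measure only whether $|2E-n|=N$, where $E$ is their total energy, and stop if it is. The variable $2E-n$ performs a biased random walk until it reaches $\pm N$.

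A path ending at $-N$ has $e^{2h}$ times the weight of its mirror image. This is the classical independence of duration and outcome in the gambler's ruin problem with equal stakes [17]. Whatever the stopping time, the resulting pure state occupies two energies at distance $N$, with weight ratio $e^{2h}$. Lemma 1(b) converts it deterministically into $\rho_{h,1}$.

By Wald's identity, the expected number of coherence bits for $h>0$ is

$$(1+\tanh\eta)\frac{N\tanh h}{\tanh\eta}=m\,\frac{\tanh h}h+O(\sqrt m).$$

For $h=0$ it is $N^2$. This proves Eq. (9) and shows that the constant $1$ in Theorem 8 is sharp.

The case $h=0$ also shows what admissible measures cannot detect. At time $\pi/N$, the target is orthogonal to its initial state. The corresponding overlap for $\lceil rm\rceil$ coherence bits tends to $e^{-r\pi^2/8}>0$. Covariance and contractivity of the trace distance therefore give $C_{\rm cost}=\infty$, although every admissible bound is at most $C_{\rm vl}=1$.

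### 5.3 An infinite gap

Let $\psi_m$ have energy distribution proportional to $e^{-E/\sqrt m}$ on $\{0,\dots,m\}$. Its limit law is exponential with mean $1$. Proposition 5 and Theorem 6 give

$$4I^f_\pm=4\quad\text{for every }f,\qquad \mathcal K_+^{[1]}=C_{\rm vl}=C_{\rm cost}=\infty .$$

## 6 Conclusions

For $U(1)$ symmetry, the smoothing method of [5] extends beyond skew information to the Gibbs gaps. On pure states, these generate all admissible measures, and the best resulting cost bound is the smooth sub-Gaussian rate. Every admissible bound is limited by the variable-length coherence cost, which the smooth convex roof of the sub-Gaussian proxy determines within universal factors.

We have not classified admissible measures on mixed states, and we do not claim that the distillation bounds in Theorem 6 are optimal. The best values of the constants $1/24$ and $3\sqrt3/2$ also remain open.

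## Appendix A. Properties of the Gibbs gap

*Proof of Theorem 2.* The case $\beta=0$ is known. Fix a finite $\beta\ne0$, and let $\Gamma^\beta$ be the convex roof of $\psi\mapsto\Lambda_\psi(\beta)$.

*The convex roof satisfies (A1).* As a function of the energy distribution, $\Lambda_\psi(\beta)$ is concave and invariant under shifts. By Lemma 1(a), it does not increase on average under a refined instrument. Apply the refined instrument to each member of a decomposition of $\rho$. The resulting pure states that belong to one original outcome $j$ form a decomposition of $\rho_j$. Taking the infimum over decompositions of $\rho$ proves (A1) for $\Gamma^\beta$.

*Its regularization is the Gibbs gap.* Put $W=\sqrt\rho\,e^{\beta H}\sqrt\rho$. Pure-state decompositions of $\rho$ correspond to rank-one measurements $\{|e_j\rangle\langle e_j|\}$ on its support, through $\sqrt{w_j}|\psi_j\rangle=\sqrt\rho|e_j\rangle$ [18]. Under this correspondence,

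$$\sum_jw_j\Lambda_{\psi_j}(\beta)=-\sum_j\langle e_j|\rho|e_j\rangle\log\frac{\langle e_j|\rho|e_j\rangle}{\langle e_j|W|e_j\rangle}-\beta\operatorname{Tr}\rho H .$$

Let $S_{\rm meas}$ be the supremum of the classical relative entropy over measurements. Rank-one measurements suffice for this supremum, so

$$\Gamma^\beta(\rho)=-S_{\rm meas}(\rho\|W)-\beta\operatorname{Tr}\rho H,\qquad \Delta^\beta(\rho)=-S(\rho\|W)-\beta\operatorname{Tr}\rho H .$$

Data processing gives $S_{\rm meas}\le S$. The Hiai–Petz theorem [15] states that

$$\frac1kS_{\rm meas}(\rho^{\otimes k}\|W^{\otimes k})\longrightarrow S(\rho\|W).$$

The normalization of $W$ does not affect either statement. Therefore

$$\Gamma^\beta\ge\Delta^\beta,\qquad\Delta^\beta(\rho)=\lim_{k\to\infty}\frac1k\Gamma^\beta(\rho^{\otimes k})\ge0. \tag{10}$$

*Admissibility.* Additivity of $\Delta^\beta$ is immediate from Eq. (3). Apply a covariant instrument separately to $k$ copies of $\rho$. By (A1) for $\Gamma^\beta$, Eq. (10) and additivity,

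$$\Gamma^\beta(\rho^{\otimes k})\ge\sum_{j_1,\dots,j_k}w_{j_1}\cdots w_{j_k}\,\Delta^\beta(\rho_{j_1}\otimes\cdots\otimes\rho_{j_k})=k\sum_jw_j\Delta^\beta(\rho_j).$$

Dividing by $k$ and taking the limit proves (A1) for $\Delta^\beta$.

Equation (3) also gives

$$\Delta^\beta\Big(\sum_jw_j\rho_j\otimes|j\rangle\langle j|\Big)=\sum_jw_j\Delta^\beta(\rho_j)$$

when the label has zero Hamiltonian. Discarding the label is covariant, so $\Delta^\beta$ is convex.

*Infinite $\beta$.* On each half-line, $\Lambda_\psi(\beta)/|\beta|$ is nondecreasing in $|\beta|$ and bounded by the width of the spectrum. These properties pass to $\Gamma^\beta/|\beta|$ and, by Eq. (10), to $\Delta^\beta/|\beta|$. Since $\log\cosh(\beta/2)\sim|\beta|/2$, the limits $\mathcal K^{\pm\infty}$ exist and are finite. Pointwise limits preserve admissibility. ∎

## Appendix B. Exact heralded conversion in the i.i.d. regime

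*Proof of Theorem 3.* Put $n=\lceil rk\rceil$. If the success probability is $P_k$, then (A1) gives $n\Lambda_\chi(\beta)\ge P_k\,k\Lambda_\psi(\beta)$ for every $\beta$. Thus $P_k\to1$ requires $r\ge r_0$.

Now suppose $r>r_0$. Let $X$ and $Z$ be the centered energies of $\psi^{\otimes k}$ and $\chi^{\otimes n}$. Let $v_\psi$ and $v_\chi$ be the single-copy variances. The limit $\beta\to0$ gives $v_\psi\le r_0v_\chi$, so

$$u:=rv_\chi-v_\psi>0.$$

Write $g_s$ for the centered Gaussian density of variance $s$. Both $X$ and $Z$ take values in translates of $\mathbb Z$. On the translate containing the differences of these values, define

$$w(y)=(1-\eta)\,g_{uk}(y)\,\mathbf 1\{|y|\le A\sqrt k\}.$$

Given $\eta\in(0,1)$, choose $A$ so that $\sum_yw(y)\ge1-2\eta$ for large $k$. By Lemma 1(b), it suffices to prove that, for large $k$,

$$Q(z):=\mathbb E\,w(z-X)\le\Pr[Z=z] \tag{11}$$

at every point $z$ of the lattice of $Z$. We treat $|z|>A'\sqrt k$ and $|z|\le A'\sqrt k$ separately, with $A'$ chosen below.

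*Tails.* Suppose $z>A'\sqrt k$ and $Q(z)>0$. Let $x_\psi$ and $x_\chi$ be the largest centered single-copy energies. The limit $\beta\to\infty$ gives $x_\psi\le r_0x_\chi$. Hence, for large $k$,

$$\frac zn\le\frac{kr_0x_\chi+A\sqrt k}{n}\le\frac{1+r_0/r}{2}\,x_\chi<x_\chi .$$

There is therefore a $\beta\in(0,\beta_0]$ with $n\Lambda_\chi'(\beta)=z$, where $\beta_0$ depends only on $r$, $\psi$ and $\chi$. On $[0,\beta_0]$ we have $c_1\le\Lambda_\chi''\le c_2$ for positive constants $c_1,c_2$.

Let $\varphi_\beta$ be the characteristic function of $p_\chi$ after tilting by $e^{\beta E}$ and centering. Fourier inversion gives

$$\Pr[Z=z]=e^{n\Lambda_\chi(\beta)-\beta z}\,\frac1{2\pi}\int_{-\pi}^{\pi}\varphi_\beta(t)^n\,dt .$$

The period assumption and compactness give a constant $c>0$ such that, uniformly for $\beta\in[0,\beta_0]$ and $|t|\le\pi$,

$$|\varphi_\beta(t)|\le e^{-ct^2},\qquad\varphi_\beta(t)=1-\tfrac12\Lambda_\chi''(\beta)t^2+O(|t|^3).$$

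After rescaling $t$ by $\sqrt n$, dominated convergence shows that the normalized integral is $(1+o(1))(2\pi n\Lambda_\chi''(\beta))^{-1/2}$, uniformly in $\beta$. Thus, for some $c_3>0$,

$$\Pr[Z=z]\ge c_3k^{-1/2}e^{n\Lambda_\chi(\beta)-\beta z}.$$

On the other hand, Chernoff's bound gives

$$Q(z)\le\frac{\Pr[X\ge z-A\sqrt k]}{\sqrt{2\pi uk}}\le\frac{e^{kr_0\Lambda_\chi(\beta)-\beta z+\beta A\sqrt k}}{\sqrt{2\pi uk}} .$$

With $\tau=\beta\sqrt k$, we obtain

$$\frac{Q(z)}{\Pr[Z=z]}\le\frac{1}{c_3\sqrt{2\pi u}}\exp\Big(A\tau-\tfrac12(r-r_0)c_1\tau^2\Big).$$

Since $z\le nc_2\beta$, we have $\tau\ge A'/((r+1)c_2)$. A sufficiently large $A'$, independent of $k$, makes the ratio at most $1$. The negative tail is handled by reversing the signs of the energies.

*Center.* Fix this $A'$. The translates of $g_u$ are uniformly bounded and uniformly Lipschitz. The central limit theorem for $X$ therefore gives, uniformly in $z$,

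$$\sqrt k\,Q(z)\le(1-\eta)\,\mathbb E\,g_u\Big(\frac{z-X}{\sqrt k}\Big)=(1-\eta)\,g_{rv_\chi}(z/\sqrt k)+o(1).$$

The local limit theorem gives $\sqrt k\Pr[Z=z]=g_{rv_\chi}(z/\sqrt k)+o(1)$, also uniformly. The Gaussian density is bounded away from zero on $[-A',A']$. This proves Eq. (11). As $\eta$ is arbitrary, the optimal success probability tends to $1$. ∎

## Appendix C. Smooth rates of pure-state sequences

The smoothing ball contains mixed states of unbounded dimension. We therefore need a dimension-independent counterpart of Eq. (2).

**Lemma 9.** *Suppose $\|\beta H\|\le a$, the state $\psi$ is pure, and $D(\sigma,\psi)\le\delta<1/2$. Then*

$$|\Delta^\beta(\sigma)-\Lambda_\psi(\beta)|\le e^{2a}\sqrt{2\delta}+(8a+4e^{2a})\delta .$$

*Proof.* Let $\Phi$ be the leading eigenvector of $\sigma$, with eigenvalue $p\ge1-\delta$. Brackets denote expectations in $\Phi$. On the support of $\sigma$, the operator $W=\sqrt\sigma e^{\beta H}\sqrt\sigma$ satisfies

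$$e^{-a}\sigma\le W\le e^a\sigma .$$

Operator monotonicity of the logarithm gives $\|\log W-\log\sigma\|\le a$. Since $D(\sigma,\Phi)\le\delta$, the value $\Delta^\beta(\sigma)$ is within $4a\delta$ of

$$\langle\log W-\log\sigma-\beta H\rangle=\Lambda_\Phi(\beta)+\langle\log W\rangle-\log\langle W\rangle .$$

Here we used $\langle W\rangle=p\langle e^{\beta H}\rangle$. We also have $\langle W\rangle\ge pe^{-a}$, $\langle W^{-1}\rangle\le e^a/p$, and

$$\operatorname{Var}(\Phi,W)=\|(1-|\Phi\rangle\langle\Phi|)W|\Phi\rangle\|^2\le p\delta e^{2a}.$$

Apply $|\log x-\log y|\le|x-y|/\sqrt{xy}$ to the spectral distribution of $W$ in $\Phi$. The Cauchy–Schwarz inequality gives

$$|\langle\log W\rangle-\log\langle W\rangle|\le\sqrt{\frac{\operatorname{Var}(\Phi,W)\langle W^{-1}\rangle}{\langle W\rangle}}\le e^{2a}\sqrt{2\delta}.$$

Finally, $D(\Phi,\psi)\le2\delta$ implies $|\Lambda_\Phi(\beta)-\Lambda_\psi(\beta)|\le4\delta(e^{2a}+a)$. ∎

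*Proof of Proposition 5.* Choose a large $A$ with $\mu(\{\pm A\})=0$. Put $\theta_A=\mu([-A,A])$, and let $\mu_A$ be $\mu$ conditioned on $[-A,A]$. Let $P_m$ project onto $|H_m-a_m|\le A\sqrt m$. A superscript $A$ on a state denotes its normalized projection by $P_m$.

By weak convergence,

$$D(\psi_m^A,\psi_m)\to\sqrt{1-\theta_A},\qquad\Lambda_{\psi_m^A}(b/\sqrt m)\to\Lambda_{\mu_A}(b).$$

Also $m\log\cosh(b/(2\sqrt m))\to b^2/8$. If $\mu$ has finite mean, then $\Lambda_{\mu_A}(b)\to\Lambda_\mu(b)\in[0,\infty]$ as $A\to\infty$. Using $\psi_m^A$ in the smoothing infimum proves $\mathcal K_+^{[b]}\le8\Lambda_\mu(b)/b^2$.

Conversely, let $D(\sigma_m,\psi_m)\le\epsilon$. Apply (A1) to the measurement $\{P_m,1-P_m\}$:

$$\Delta^{b/\sqrt m}(\sigma_m)\ge(\operatorname{Tr}P_m\psi_m-\epsilon)\,\Delta^{b/\sqrt m}(\sigma_m^A).$$

Moreover, $D(\sigma_m^A,\psi_m^A)\le2\epsilon/\operatorname{Tr}P_m\psi_m$. Equation (3) is unchanged when a constant is subtracted from $H$. Lemma 9 therefore applies on the range of $P_m$, with $a=|b|A$. Taking $m\to\infty$ and then $\epsilon\to0$ gives

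$$\mathcal K_-^{[b]}\ge\theta_A\,\frac{8\Lambda_{\mu_A}(b)}{b^2}.$$

Now let $A\to\infty$.

For $I^f$, use the same argument with Eq. (2) in place of Lemma 9. On the range of $P_m$, the variance divided by $m$ is Lipschitz in trace distance, with a constant depending only on $A$. Finally, $\operatorname{Var}(\mu_A)\to\operatorname{Var}(\mu)$, also when the latter is infinite. Every step remains valid along a subsequence. ∎

*Proof of Theorem 7.* Put $s=\sup_b\mathcal K_+^{[b]}(\widehat\psi)$. Theorem 2 gives $\sup_{\widehat M}M_+\ge s$. Convexity gives $\mathcal G\ge\mathcal F$ and $\mathcal G\ge8\Delta^\beta/\beta^2$ on all states, so $\mathcal G_+\ge s$.

For the reverse inequalities, assume $s<\infty$. Let $Q_m$ be either an admissible measure or $\mathcal G$. In both cases $Q_m\le\mathcal K^*$ on pure states, by Theorem 4 or by $\log\cosh(\beta/2)\le\beta^2/8$. We show that $Q_+\le s$.

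*Step 1: tightness.* We have $\mathcal F_+\le s$. By Eq. (2), for every small $\delta$ and all large $m$, there is a pure state within distance $2\delta$ of $\psi_m$ whose variance is at most $(s+1)m$. By Chebyshev's inequality, $p_{\psi_m}$ assigns mass at least $1-2\delta-(s+1)/A^2$ to an interval of length $2A\sqrt m$. Once this mass exceeds $1/2$, the interval contains every median. The energy laws are therefore tight after centering at a median and dividing by $\sqrt m$.

Fix $\epsilon>0$. Choose a subsequence along which $(Q_m)_\epsilon(\psi_m)/m$ tends to its upper limit and a limit law $\mu$ exists. Proposition 5, applied along this subsequence, first shows that $\mu$ has finite variance and then gives $\mathcal G(\mu)\le s$. For large $A$ and then large $m$,

$$(Q_m)_\epsilon(\psi_m)\le\mathcal K^*(\psi_m^A). \tag{12}$$

*Step 2: the limit in $m$.* The rescaled energy laws of $\psi_m^A$ are supported in $[-A,A]$ and converge weakly to $\mu_A$. The second derivatives of their cumulant generating functions thus converge uniformly on each interval $|b|\le A'$. By Taylor's formula, uniformly on that interval,

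$$\frac1m\mathcal K^{b/\sqrt m}(\psi_m^A)\to\frac{8\Lambda_{\mu_A}(b)}{b^2},$$

with the continuous extension at $b=0$.

For $|\beta|\ge A'/\sqrt m$, use $\Lambda_{\psi_m^A}(\beta)\le2A\sqrt m|\beta|$. Since $|\beta|/\log\cosh(\beta/2)$ decreases in $|\beta|$,

$$\frac1m\mathcal K^\beta(\psi_m^A)\le\frac{2AA'}{m\log\cosh(A'/(2\sqrt m))}\to\frac{16A}{A'} .$$

Letting $A'\to\infty$ gives $\limsup_m\mathcal K^*(\psi_m^A)/m\le\mathcal G(\mu_A)$.

*Step 3: the limit in $A$.* Let $d_A\to0$ be the difference of the means of $\mu_A$ and $\mu$. Then

$$\Lambda_{\mu_A}(b)\le\Lambda_\mu(b)-\log\theta_A+|b\,d_A| .$$

After division by $b^2$, the two error terms vanish uniformly for $|b|\ge1$. Since $\mu$ has all exponential moments, $\Lambda_{\mu_A}''\to\Lambda_\mu''$ uniformly for $|b|\le1$. Hence $\limsup_{A\to\infty}\mathcal G(\mu_A)\le\mathcal G(\mu)\le s$.

Together with Eq. (12), this proves $Q_+\le s$. The last assertion of the theorem follows from Proposition 5. ∎

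## Appendix D. Variable-length cost of arbitrary sequences

### D.1 Lower bound in Theorem 8

It suffices to prove $\mathcal G\le24L$ on all states. Equation (5) does not give this directly, because different terminal states may attain their proxies at different values of $\beta$. We use a potential that controls all $\beta$ at once.

We first need a version of a standard sub-Gaussian estimate [19]. Let $Y$ be a finitely supported random variable, not necessarily centered. Let $a>0$ and $\zeta=\mathbb Ee^{Y^2/a}$. Then

$$\log\mathbb Ee^{\lambda Y}-\lambda\mathbb EY\le\lambda^2a\zeta\qquad(\lambda\in\mathbb R). \tag{13}$$

If $\lambda^2a\le1$, use $\log x\le x-1$ and $e^y\le y+e^{y^2}$. The left side is at most $\mathbb E[e^{\lambda^2Y^2}-1]$, which is at most $\lambda^2a(\zeta-1)$ by convexity.

If $\lambda^2a\ge1$, use $|\lambda Y|\le\lambda^2a/4+Y^2/a$ and Jensen's inequality. The left side is at most $\lambda^2a/2+2\log\zeta$. Since $\frac12+2\log\zeta\le\zeta$ for $\zeta\ge1$, Eq. (13) follows.

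Now take a protocol with output $\rho$ and refine all its instruments as in Lemma 1(a). This changes neither its output nor $T$, and every conditional state becomes pure. For a record with $n$ draws and accumulated energy shift $k$, put

$$Y=2(E-k)-n,$$

where $E$ has the energy distribution of the conditional state. An instrument preserves the law of $Y$ averaged over its outcomes. Drawing a bit adds an independent uniform sign to $Y$. Before the first draw, $Y=0$.

Define $F_0=0$ and $F_n(x)=ne^{x^2/(4n)}$. Equation (13), with $a=4n$ and $\beta=2\lambda$, shows that each conditional state $\psi$ satisfies

$$\mathcal G(\psi)\le8\,\mathbb E[F_n(Y)\mid\text{record}]. \tag{14}$$

For $n=0$, both sides vanish.

We claim that

$$\tfrac12F_{n+1}(x+1)+\tfrac12F_{n+1}(x-1)\le F_n(x)+3 \tag{15}$$

for $n\ge1$, and also for $n=x=0$. In the latter case the left side is $e^{1/4}$. For $n\ge1$, put

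$$y=\frac{x^2}{4n},\qquad\alpha=\frac{2n+1}{2n+2},\qquad c=\frac{2n}{2n+1}.$$

Using $\cosh t\le e^{t^2/2}$ and then the weighted arithmetic–geometric mean inequality, we bound the left side of Eq. (15) as follows:

$$\begin{aligned}(n+1)e^{\frac{x^2+1}{4(n+1)}}\cosh\frac{x}{2(n+1)}&\le(n+1)e^{\alpha y+\frac1{4(n+1)}}\\&=(n+1)(ce^y)^\alpha\big(\sqrt e\,c^{-(2n+1)}\big)^{1-\alpha}\\&\le ne^y+\frac{\sqrt e}2\Big(1+\frac1{2n}\Big)^{2n+1}.\end{aligned}$$

The last term decreases in $n$, so it is at most $27\sqrt e/16<3$. This proves Eq. (15).

Each draw thus raises the expected potential by at most $3$. After $\min(n,T)$ draws, the expected potential is at most $3\mathbb ET$. The potential is nonnegative, so letting $n\to\infty$ and using Eq. (14) gives

$$\sum_jw_j\mathcal G(\psi_j)\le24\,\mathbb ET$$

for the terminal states. They decompose $\rho$. By convexity, $\mathcal G(\rho)\le24\,\mathbb ET$. ∎

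### D.2 Upper bound in Theorem 8

The protocol is a form of rejection sampling. Let $\psi$ be pure, with centered energy $X$, and let $k\ge\mathcal G(\psi)/2$ be a positive integer. Then $\Lambda_\psi(\beta)\le k\beta^2/4$. For all real $x$ and $\beta$,

$$-\frac{2(x-X)^2}k\le\beta(X-x)+\frac{k\beta^2}8 .$$

Exponentiate, take expectations, and set $\beta=4x/(3k)$. In terms of the Gaussian densities of Appendix B, this gives

$$\mathbb E\,g_{k/4}(x-X)\le\sqrt3\,g_{3k/4}(x). \tag{16}$$

Shift the Hamiltonian by an integer so that the mean energy of $\psi$ is $k+\xi$, with $|\xi|\le1/2$. The local limit theorem gives

$$\sup_{|t|\le1/2}\ \sum_{E\in\mathbb Z}\big|\mathrm{Bin}_n(E)-g_{n/4}(E-n/2-t)\big|\to0\qquad(n\to\infty).$$

Apply this with $(n,t)=(k,0)$ and $(3k,\xi)$, and use Eq. (16) at $x=E-3k/2-\xi$. It follows that

$$\nu:=\min\{p_\psi*\mathrm{Bin}_k,\ \sqrt3\,\mathrm{Bin}_{3k}\}$$

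has total mass $|\nu|\ge1-\eta_k$, where $\eta_k\to0$ independently of $\psi$.

Rescale the energy components of $\psi\otimes\phi_{\rm coh}^{\otimes k}$ by nonnegative factors to obtain a pure state $\Theta$ with energy distribution $\nu/|\nu|$. Since $\nu\le p_\psi*\mathrm{Bin}_k$, the overlap of the two states is at least $\sqrt{|\nu|}$. Their trace distance is at most $\sqrt{\eta_k}$.

Since $\nu/\sqrt3\le\mathrm{Bin}_{3k}$, Lemma 1(b) produces $\Theta$ from $3k$ coherence bits with probability $|\nu|/\sqrt3$. Repeat until success, and discard the $k$ extra qubits. The expected number of bits is at most $3\sqrt3\,k/(1-\eta_k)$.

Given $\epsilon\in(0,1/2)$, choose $k_0$ so that $\eta_k\le\epsilon^2$ for $k\ge k_0$. Take $k=\max\{k_0,\lceil\mathcal G(\psi)/2\rceil\}$. Then

$$L_\epsilon(\psi)\le\frac{3\sqrt3}{2(1-\epsilon^2)}\,\mathcal G(\psi)+c_\epsilon ,$$

where $c_\epsilon$ depends only on $\epsilon$.

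For a mixed state, sample a member of a pure-state decomposition and run the corresponding protocol. Apply this to the states in the $\epsilon$-ball of $\rho_m$. Convexity of the trace distance and the triangle inequality give

$$L_{2\epsilon}(\rho_m)\le\frac{3\sqrt3}{2(1-\epsilon^2)}\,\mathcal G_\epsilon(\rho_m)+c_\epsilon .$$

Dividing by $m$, taking the upper limit, and letting $\epsilon\to0$ completes the proof. ∎
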